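\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lcp}{\mathrm{lcp}}
\newcommand{\Wp}{W^{\mathrm{part}}}
\newcommand{\Wa}{W^{\mathrm{all}}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}

\title{How Many Rounds Does Adaptive Projection Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the tradeoff between rounds and records for mechanisms that, like Relaxed Adaptive Projection (RAP), release $k$-way marginals by privately selecting queries and measuring them. Fix $k\ge2$, a number $T$ of selection rounds, and a sufficiently small constant bound on the max error. With concentrated privacy budget $\rho\le1$, the sample complexity of the worst workload of $k$-way marginals on $d$ binary features is
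\[
d^{\frac12+\frac{k-1}{2T+2}+o(1)}\big/\sqrt\rho .
\]
The lower bound assumes that privacy costs are added and that each selection score and each measurement reads one marginal of the workload. It allows arbitrary scores of bounded sensitivity, adaptive measurements between rounds, and unlimited computation. The matching mechanism runs in exponential time. At max error $1/\ln d$, we show that $\Theta(\log d/\log\log d)$ rounds are necessary and sufficient for $\tilde O(\sqrt{d/\rho})$ records. For $k\ge3$, this round bound also holds for the workload of all $k$-way marginals.
\end{abstract}

\section{Introduction}
A $k$-way marginal query asks what fraction of a dataset has given values on $k$ of its $d$ features. For fixed $k$, answering all such queries to small constant error with independent Gaussian noise takes about $d^{k/2}$ records. About $\sqrt d$ records suffice for differential privacy \cite{HR10}, and that many are necessary \cite{BUV14}. Many practical algorithms pursue this saving in the same way. They privately \emph{select} queries that the current synthetic dataset answers badly, \emph{measure} those queries with noise, refit, and repeat \cite{MWEM,RAP,LVW21,AIM}.

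The RAP mechanism of Aydore et al.~\cite{RAP} makes the amount of repetition a parameter. It runs for $T$ rounds, selects $K$ queries in each, and solves one projection problem per round. Its accuracy theorem covers the version that makes no selections, for which exact projection gives \emph{average} error $\alpha$ from $\tilde O(\sqrt d/(\alpha^2\epsilon))$ records. Its experiments use between 2 and 50 rounds and report \emph{max} error. It is natural to hope that a few rounds, perhaps with better scores or a better projection, would extend the theorem to max error. We show that no fixed number of rounds does so, and we find the exponent that each number of rounds can achieve.

\subsection{Our Contributions}
We study \emph{$T$-round mechanisms} (Definition~\ref{def:mech}). In a round, such a mechanism runs any number of exponential mechanisms in parallel. Between rounds it may make any number of adaptively chosen private measurements. Each score and each measurement reads one marginal of the workload, and the privacy costs sum to at most $\rho$. The class contains RAP with any relaxation, loss function, optimizer, or division of the budget. We fix $k\ge2$ and, in this overview, take $\rho\le1$.

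Our main result is that for fixed $T$ and small constant max error, the worst workload of $k$-way marginals has sample complexity
\[
d^{\frac12+\frac{k-1}{2T+2}+o(1)}\big/\sqrt\rho
\]
(Corollary~\ref{cor:main}). For 3-way marginals, the exponents for $T=0,1,2,3$ are $3/2$, $1$, $5/6$ and $3/4$. The hard workload splits the features into $k$ groups and contains every marginal with one feature from each group. On this workload RAP also needs $TK=\Omega(d^{1+(k-1)/(T+1)})$ selected queries once the dataset has $d^{1+o(1)}$ records, whatever its privacy budget (Theorem~\ref{thm:exact}).

We also find the dependence on the error. For fixed $T\ge k-2$, and $\alpha$ between $d^{-0.49}$ and a small constant, the sample complexity of this workload is
\[
\tilde\Theta\left(\frac{\sqrt d}{\alpha^2\sqrt\rho}\cdot\big(\alpha^2d^{k-1}\big)^{\frac1{2T+2}}\right)
\]
(Theorems~\ref{thm:alpha} and~\ref{thm:upper}). The first factor is the average-error rate of \cite{RAP}. The second is the cost of obtaining max error in $T$ rounds.

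When the workload consists of \emph{all} $k$-way marginals, the mechanism may read any $k$ features it likes. For $k\ge3$ we prove a weaker lower bound in this setting (Theorem~\ref{thm:all}). It still shows that at error $1/\ln d$, reaching $\tilde O(\sqrt{d/\rho})$ records takes $\Theta(\log d/\log\log d)$ rounds.

The lower bounds must overcome the fact that one selection can find a single badly answered query among $d^k$. We therefore hide many secret paths in a tree whose leaves are marginals. Each marginal reveals only the \emph{parity} of the depth at which it leaves a path. A leaf that follows the path for a long way then looks exactly like many leaves that do not, and a round gains only one level on most paths. For the upper bound we clip the selection scores, so that a round samples from all the badly answered queries and not only from the worst ones. Our results are asymptotic and worst-case, and our mechanism is not computationally efficient.

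\subsection{Additional Related Work}
Private multiplicative weights achieves the $\sqrt d/\alpha^2$ rate in max error with $O(d/\alpha^2)$ updates \cite{HR10,GRU12,MWEM}. Private boosting \cite{DRV10} uses a number of iterations logarithmic in the number of queries, and has been combined with the projection mechanism \cite{NTZ13,DNT15}. Boosting and Clarkson's sampling of violated constraints \cite{Cla95} are the closest precedents for our upper bound. At the other extreme, strong lower bounds are known for data-independent noise \cite{KRSU10,ENU20} and for pan-private and shuffle protocols \cite{CU21}. These do not cover selection. We know of no earlier lower bound for marginals that depends on the number of selection rounds.

Liu, Vietri and Wu \cite{LVW21} identified the common structure of iterative release algorithms, and our model follows their framework. Avent and Korolova \cite[Section 3.4.2]{AK23} varied $T$ and $K$ in RAP. They found empirically that the total number of selected queries matters more than its division into rounds. Our results show that this principle fails in the worst case for the class of mechanisms we study.

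Selection resembles an equivalence query answered by the first counterexample in some order \cite{BLMMN26}, except that here the learner chooses the order. Our hard instances are a form of pointer chasing \cite{NW93}, and our counting step is a direct product argument of the kind familiar from query complexity \cite{Dru12}. One construction tests equality using Behrend's spheres \cite{Beh46}, an idea used in multiparty communication by \cite{CFL83}.

\section{Preliminaries}
Throughout, $k\ge2$ is fixed and constants depend only on $k$. We do not optimize them. The notation $\tilde O$ hides polylogarithmic factors. We always write $L=T+1$.

\subsection{Marginals and Workloads}
A dataset is an element $D\in\cX^n$, where $\cX=\{-1,1\}^d$. A \emph{marginal} is a set $S$ of $k$ features. Its \emph{table} $D_S$ is the empirical distribution of those features. An \emph{$n$-table} is a distribution on $\{-1,1\}^k$ whose probabilities are multiples of $1/n$. A \emph{workload} $W$ is a set of marginals. It defines $m=2^k|W|$ queries, one for each cell of each table, with answer vector $q(D)\in[0,1]^m$. A mechanism is \emph{$\alpha$-accurate} if, on every $D\in\cX^n$, its answers are within $\alpha$ of $q(D)$ in $\ell_\infty$ with probability at least $2/3$.

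\begin{definition}[Two workloads]
$\Wa$ is the set of all marginals. To define $\Wp$, let $\ell=\lfloor\log_2(d/k)\rfloor$ and $w=2^\ell$. Call $w$ of the features \emph{labels} $y_1,\dots,y_w$. Name another $(k-1)w$ features $x_{i,v}$, for $i\in[k-1]$ and $v\in\{0,1\}^\ell$. A \emph{leaf} is a bit string $s=(s^1,\dots,s^{k-1})$ made of $k-1$ blocks of length $\ell$. The workload $\Wp$ consists of the marginals
\[
S(j,s)=\{y_j,x_{1,s^1},\dots,x_{k-1,s^{k-1}}\}
\]
for all $j\in[w]$ and all leaves $s$.
\end{definition}
In our constructions, the unnamed features always equal $1$.

\subsection{Differential Privacy}
Two datasets are neighbors if they differ in one record. An algorithm is \emph{$\rho$-zCDP} if, on neighbors, its output distributions have R\'enyi divergence at most $\rho z$ at every order $z>1$. The parameter $\rho$ adds under composition, and it gives $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy \cite{BS16}. This is the accounting that RAP uses.

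\begin{lemma}[Group privacy \cite{BS16}]\label{lem:group}
On datasets that differ in $g$ records, the outputs of a $\rho$-zCDP algorithm have KL divergence at most $\rho g^2$.
\end{lemma}

\begin{definition}[Measurement and selection]
A \emph{measurement} of cost $\rho_0$ runs any $\rho_0$-zCDP algorithm whose input is one table $D_S$, with $S\in W$.

A \emph{selection} has a finite set of candidates. Each candidate $c$ has a marginal $S_c\in W$ and a real score function $u_c$ that satisfies $|u_c(M)-u_c(M')|\le\TV(M,M')$ on $n$-tables. The selection makes a specified number of \emph{draws} without replacement, each with probabilities proportional to $\exp(\sqrt{2\rho_0}\,n\,u_c(D_{S_c}))$. Each draw has cost $\rho_0$.
\end{definition}
The condition on $u_c$ says that it has sensitivity $1/n$. Scores may include arbitrary offsets.

\begin{lemma}[\cite{DR19,CR21}]\label{lem:gumbel}
Each draw is $\rho_0$-zCDP. A selection with $K$ draws has the same distribution as adding independent standard Gumbel variables to the numbers $\sqrt{2\rho_0}\,n\,u_c(D_{S_c})$ and listing the top $K$ candidates in order.
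\end{lemma}

\begin{definition}[$T$-round mechanism]\label{def:mech}
A \emph{round} is a batch of selections, all specified before any is answered. A \emph{$T$-round mechanism with budget $\rho$} accesses $D$ through at most $T$ rounds, and through adaptively chosen measurements before, between and after them. An \emph{operation} is a measurement or a draw. Whatever replies the mechanism receives, its number of operations is bounded and their total cost is at most $\rho$.

We write $n_T(W,\alpha,\rho)$ for the least $n_0$ such that an $\alpha$-accurate mechanism of this kind exists for every $n\ge n_0$.
\end{definition}

The scores in a round of RAP depend only on the synthetic dataset from the previous round. That round is therefore equivalent to one selection with $K$ draws, followed by $K$ measurements. So RAP with $T\ge2$ is a $T$-round mechanism with $2TK$ operations. Its nonadaptive version, called $T=1$ in \cite{RAP}, is a $0$-round mechanism here.

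\section{Hiding Paths in Marginals}\label{sec:hide}
We first describe a structure that is hard to learn in $T$ rounds, and then realize it with marginals.

\paragraph{From Tables to Paths}
Let $\Lambda$ be a product of $L$ finite alphabets, each of size at least $b\ge2$. We call the coordinates of $s\in\Lambda$ its \emph{digits}. Let $\lcp(s,s')$ be the length of the longest common prefix of $s$ and $s'$, and put
\begin{equation}\label{eq:f}
f(s,s')=\lcp(s,s')\bmod2=\sum_{t=1}^L(-1)^{t+1}\ind[\lcp(s,s')\ge t].
\end{equation}
The function $f(s,\cdot)$ determines $s$. Indeed, if $\lcp(s,s')=t-1<L$, then any $s''$ with $\lcp(s,s'')=t$ has $\lcp(s',s'')=t-1$.

\begin{definition}[Path family]
A \emph{path family} for $W$ with parameters $J$, $b$ and $0\le\tau\le\gamma$ consists of datasets $D^\sigma\in\cX^n$, indexed by a set $\Sigma\subseteq\Lambda^J$ of \emph{secrets}, such that:
\begin{enumerate}
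\item $|\Sigma|\ge e^{-kJ}|\Lambda|^J$.
\item Each $S\in W$ has a \emph{tag} $(j,s)\in[J]\times\Lambda$ and two $n$-tables $M_S^0,M_S^1$, none depending on $\sigma$, with
\[
\TV(M_S^0,M_S^1)\le\gamma\qquad\text{and}\qquad
\TV\big(D_S^\sigma,M_S^{f(\sigma_j,s)}\big)\le\tau\quad\text{for all }\sigma\in\Sigma.
\]
\end{enumerate}
The family is \emph{$\alpha$-separated} if $\|q(D^\sigma)-q(D^{\sigma'})\|_\infty>2\alpha$ whenever $\sigma\ne\sigma'$.
\end{definition}

\begin{theorem}\label{thm:paths}
There is a constant $b_0$ such that the following holds. Suppose that $W$ has an $\alpha$-separated path family with $b\ge b_0$ and $\rho n^2\tau^2\le J$. If a $T$-round mechanism with budget $\rho$ is $\alpha$-accurate, then $\rho n^2\gamma^2>Jb/b_0$, and the mechanism makes more than $Jb/b_0$ operations on some run.
\end{theorem}
The proof is in Appendix~\ref{app:paths}. It simulates the mechanism by revealing one digit of every path per round and asking questions of the form ``is the next digit of path $j$ equal to this value?'' Each operation causes at most two negative answers. Finding the remaining digits of all $J$ paths takes $\Omega(Jb)$ negative answers.

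\paragraph{From Paths to Distributions}
Partition the $(k-1)\ell$ bit positions of a leaf into sets $I_0,I_1,\dots,I_L$, where $I_0$ is a possibly empty subset of the first block. A leaf is then a pair $(r,s)$, with an \emph{address} $r\in\{0,1\}^{I_0}$ and a path $s\in\Lambda=\prod_{t=1}^L\{0,1\}^{I_t}$. Let $R=2^{|I_0|}$. We hide one path $\sigma_{j,r}$ for each label and address, so $J=wR$.

For $t\in[L]$, define a distribution $\mu_t^\sigma$ on records as follows. Let $[v]_{i,t}$ be the restriction of $v$, viewed as block $i$ of a leaf, to the positions in $I_0\cup\dots\cup I_t$. Draw an independent uniform sign $z_{i,a}$ for each $i$ and each possible restriction $a$, and set
\[
x_{i,v}=z_{i,[v]_{i,t}},\qquad
y_j=(-1)^{t+1}\operatorname{sign}\Big(\sum_r\chi_{(r,\sigma_{j,r})}\Big).
\]
Here $\chi_{(r,s)}$ is the product of the $k-1$ features named by the leaf $(r,s)$, and ties are broken by fresh coins. Let $\mu^\sigma$ be the uniform mixture of $\mu_1^\sigma,\dots,\mu_L^\sigma$.

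\begin{lemma}\label{lem:table}
There is a $\gamma\in\big[\frac1{L\sqrt{3R}},\frac1{L\sqrt R}\big]$ such that, under every $\mu^\sigma$, the marginal $S(j,(r,s))$ gives the cell $\omega\in\{-1,1\}^k$ probability
\[
2^{-k}\big(1+\gamma f(\sigma_{j,r},s)\,\omega_1\cdots\omega_k\big).
\]
\end{lemma}
\begin{proof}
We compute the mean under $\mu_t^\sigma$ of each nonempty product of features in the marginal. A product that omits $y_j$ consists of independent signs, so it has mean zero.

For the other products, expand $\operatorname{sign}$, with $\operatorname{sign}(0)=0$, as a multilinear polynomial in its $R$ inputs. Only odd degrees occur. Every linear coefficient equals $\theta=\E|Z|/R$, where $Z$ is a sum of $R$ independent uniform signs. Since $\E Z^2=R$ and $\E Z^4\le3R^2$, H\"older's inequality gives $1/\sqrt{3R}\le\theta\le1/\sqrt R$.

Different addresses use different variables $z_{1,a}$, and the marginal has just one feature $x_{1,v}$. So the only term that can contribute is the linear term $\theta\chi_{(r,\sigma_{j,r})}$. It contributes exactly when the product includes all $k$ features and $\lcp(\sigma_{j,r},s)\ge t$, and the mean is then $(-1)^{t+1}\theta$. Averaging over $t$ and applying \eqref{eq:f} proves the claim with $\gamma=\theta/L$.
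\end{proof}

\paragraph{From Distributions to Datasets}
A sample from $\mu^\sigma$ has only approximately these tables, and its deviations may leak the secret. The parameter $\tau$ accounts for this leakage.

\begin{lemma}\label{lem:sample}
Let $d$ be sufficiently large, $L\le\ln d$, $\rho\le1$, $b=\min_{t\ge1}2^{|I_t|}\ge b_0$ and $\alpha\le2^{-k-3}\gamma$. Let $W\supseteq\Wp$ and $|\Sigma|\ge e^{-kJ}|\Lambda|^J$. Suppose that each marginal in $W\setminus\Wp$ has the same distribution under all $\mu^\sigma$ with $\sigma\in\Sigma$. Then
\[
n_T(W,\alpha,\rho)=\Omega\left(\min\left\{\frac1\gamma\sqrt{\frac{Jb}\rho},\ \frac J{\rho\ln d}\right\}\right).
\]
\end{lemma}
\begin{proof}
Let $n$ be a small constant times this minimum, rounded down. Since $J=wR\ge w/(3L^2\gamma^2)$, the ratio $n\gamma^2/\ln d$ tends to infinity with $d$. By Hoeffding's inequality and a union bound, there is a dataset $D^\sigma\in\cX^n$ whose tables are all within $O(\sqrt{\ln d/n})=o(\gamma)$ of those of $\mu^\sigma$.

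Tag $S(j,(r,s))$ with $((j,r),s)$, and obtain $M_S^0,M_S^1$ by rounding the two distributions in Lemma~\ref{lem:table} to $n$-tables. Their distance is $\gamma/2+O(1/n)\le\gamma$. Give every other marginal an arbitrary tag and two equal rounded tables. This is a path family with $\tau=O(\sqrt{\ln d/n})\le\gamma$. Distinct secrets differ in some value of $f$, and hence by $2^{-k}\gamma-o(\gamma)>2\alpha$ in some cell. Our choice of $n$ gives $\rho n^2\tau^2\le J$ and $\rho n^2\gamma^2\le Jb/b_0$. By Theorem~\ref{thm:paths}, no mechanism is $\alpha$-accurate at this $n$.
\end{proof}

\section{The Tradeoff Between Rounds and Records}
\subsection{Lower Bounds}
In the next three theorems, $c>0$ is a sufficiently small constant, $C$ is a sufficiently large constant, and $d$ is sufficiently large.

\begin{theorem}\label{thm:alpha}
If $L\le c\ln d$, $\rho\le1$ and $d^{-0.49}\le\alpha\le c/L$, then
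\[
n_T(\Wp,\alpha,\rho)=\Omega\left(\min\left\{
\frac{\sqrt d}{L\alpha^2\sqrt\rho}\big(\alpha^2d^{k-1}\big)^{\frac1{2L}},\
\frac d{L^2\alpha^2\rho\ln d}\right\}\right).
\]
\end{theorem}
\begin{proof}
Let $R$ be the largest power of two with $L\sqrt{3R}\le2^{-k-3}/\alpha$. Then $R=\Theta(1/(L\alpha)^2)$ and $R\le\alpha^{-2}\le w$, and $2^{k+3}\alpha\le\gamma=O(\alpha)$. Divide the positions outside $I_0$ as evenly as possible among $I_1,\dots,I_L$. This gives $b\ge\frac12(\alpha^2w^{k-1})^{1/L}\ge\frac12d^{0.01/L}\ge b_0$. Now apply Lemma~\ref{lem:sample} with $\Sigma=\Lambda^J$ and $J=wR$.
\end{proof}

The second term comes from sampling error. Up to logarithmic factors, it can be dropped when $T\ge k-2$. To cover smaller $T$, we construct datasets with only $d^{1+o(1)}$ records whose tables have no such error.

\begin{theorem}\label{thm:exact}
Let $L\le c\ln d$ and $\alpha\le c/L$, and put $G=d^{1+(k-1)/L}$.
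\begin{enumerate}
\item If $n\ge d\,2^{C\sqrt{\ln d}}$, then every $\alpha$-accurate $T$-round mechanism for $\Wp$, with any budget $\rho>0$, has $\rho n^2=\Omega(G)$ and makes $\Omega(G)$ operations on some run.
\item For every $\rho\le1$, we have $n_T(\Wp,\alpha,\rho)\ge2^{-O(\sqrt{\ln d})}\sqrt{G/\rho}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:exact}.

These bounds do not automatically extend to $\Wa$. A mechanism for that workload could learn about the paths from correlations between labels. We prevent this by restricting the first digits.

\begin{theorem}\label{thm:all}
Let $k\ge3$, $2\le L\le c\ln d$, $\rho\le1$ and $\alpha\le c/L$. Put $\kappa=\min\{\frac1{T+1},\frac{1-2/k}T\}$. Then
\[
n_T(\Wa,\alpha,\rho)=\Omega\left(\min\left\{\frac{d^{\frac12+\frac{(k-1)\kappa}2}}{\sqrt\rho},\ \frac d{\rho\ln d}\right\}\right).
\]
\end{theorem}
The proof is in Appendix~\ref{app:all}. Note that $\kappa=1/(T+1)$ when $k\ge2T+2$.

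\subsection{The Clipped Adaptive Projection Mechanism}
Algorithm~\ref{alg:cap} maintains a vector $h$ of estimated answers. Each phase reduces the \emph{number} of badly answered queries by a factor $\lambda$, while the threshold for ``badly'' rises slightly. The last phase finds all those that remain. Among the small synthetic datasets that fit a phase's measurements, the algorithm chooses the one whose large changes to $h$ are least disputed by the others.

\begin{algorithm}[ht]
\caption{Clipped Adaptive Projection}\label{alg:cap}
\begin{algorithmic}
\STATE {\bfseries Input:} A dataset $D$, the $m$ queries $q$ of a workload, and parameters $T,\alpha,\beta$.
\STATE Let $\eta=\alpha/(14L)$, $n'=\lceil\ln(4m)/(2\eta^2)\rceil$, $H=dn'$ and $\cN=\{q(D'):D'\in\cX^{n'}\}$.
\STATE Let $\lambda=\max\{1,m/H\}^{1/L}$, $K=\lceil4\lambda H\ln(8mL/\beta)\rceil$ and $h=0$.
\FOR{$t=0$ to $T$}
\STATE Let $r=7t\eta$, and let $u_i$ be $|q_i(D)-h_i|$ clipped to the interval $[r-2\eta,r-\eta]$.
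\STATE Draw $K$ indices independently, with probabilities proportional to $m^{u_i/\eta}$.
\STATE Measure each drawn query with Gaussian noise of variance $\eta^2/(2\ln(4KL/\beta))$.
\IF{$t<T$}
\STATE Let $V$ be the set of $g\in\cN$ that agree with all these measurements to within $2\eta$.
\STATE Write $A(g)=\{i:|g_i-h_i|\ge r\}$ and $\Delta(g,g')=\{i:|g_i-g'_i|>4\eta\}$.
\STATE If $V\ne\emptyset$, choose $g\in V$ minimizing $\max_{g'\in V}|A(g)\cap\Delta(g,g')|$, and set $h_i=g_i$ for $i\in A(g)$.
\ELSE
\STATE For each drawn $i$, set $h_i$ to a measured value of query $i$.
\ENDIF
\ENDFOR
\STATE Output a $D'\in\cX^{n'}$ minimizing $\|q(D')-h\|_\infty$.
\end{algorithmic}
\end{algorithm}

In phase $0$ all the scores equal $-\eta$, so the indices are uniform and need no access to $D$. The algorithm therefore uses $T$ rounds.

\begin{theorem}\label{thm:upper}
For every workload, every $T\ge0$ and all $\alpha,\beta\in(0,1)$, Algorithm~\ref{alg:cap} has max error at most $\alpha$ with probability at least $1-\beta$. Its total cost is at most $\rho$ for all $n\ge n_0$, where
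\[
n_0=\tilde O\left(L^{5/2}\frac{\sqrt d}{\alpha^2\sqrt\rho}\max\{1,\alpha^2m/d\}^{\frac1{2L}}\right).
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\begin{corollary}\label{cor:main}
Let $\rho\le1$.
\begin{enumerate}
\item For fixed $T\ge0$ and fixed $0<\alpha\le c/(T+1)$,
\[
\max_Wn_T(W,\alpha,\rho)=d^{\frac12+\frac{k-1}{2T+2}+o(1)}/\sqrt\rho .
\]
\item Let $W=\Wp$, or let $k\ge3$ and $W=\Wa$. Then $\Theta(\log d/\log\log d)$ rounds are necessary and sufficient for $n_T(W,1/\ln d,\rho)\le\sqrt{d/\rho}\,(\ln d)^{O(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:upper}, since $m=O(d^k)$. The first lower bound is Theorem~\ref{thm:exact}. For the second, we may assume $2\le L\le c\ln d$, so that $1/\ln d\le c/L$. Theorems~\ref{thm:alpha} and~\ref{thm:all} then force $d^{\Omega(1/L)}\le(\ln d)^{O(1)}$.
\end{proof}

\section{Conclusion}
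With a fixed number of rounds, no choice of scores, relaxation or optimizer turns the average-error guarantee of RAP into a max-error guarantee at the same rate. On worst-case $k$-way workloads and at small constant error, the best possible overhead is $d^{(k-1)/(2T+2)+o(1)}$.

Several questions remain open. We have not determined the exponent for $\Wa$ in general, and Theorem~\ref{thm:all} does not cover $k=2$. Our lower bounds require $\alpha=O(1/(T+1))$, so they do not settle the number of rounds needed at a fixed error as $T$ grows. They also do not cover measurements that combine many tables in one statistic, as matrix mechanisms may.

\appendix
\section{Proof of Theorem~\ref{thm:paths}}\label{app:paths}
For an operation of cost $\rho_0$, put
\[
a=\rho_0n^2\gamma^2,\qquad\bar a=\min\{1,a\},\qquad\nu=\rho_0n^2\tau^2\le a.
\]
Let $B=Jb/b_0\ge J$. Suppose that an $\alpha$-accurate mechanism violates one of the two conclusions. Then, on every run,
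\begin{equation}\label{eq:load}
\sum\nu\le J\qquad\text{and}\qquad\sum\bar a\le B.
\end{equation}
By separation, we can decode its answers to an estimate $\hat\sigma$ that equals $\sigma$ with probability at least $2/3$ on each $D^\sigma$. We will simulate the mechanism with restricted access to $\sigma$. In the simulation, success with few failed tests will be exponentially unlikely, yet the real execution will be within KL divergence $O(J)$ of it.

\paragraph{Guesses and Tests}
The simulator has a \emph{level} $t$, which starts at $0$ and increases once per round, so that $t\le T=L-1$. At level $t$ it has read the first $t$ digits of every path. Each index $j\in[J]$ is initially \emph{closed}. When $j$ becomes \emph{open}, the simulator reads all of $\sigma_j$.

Consider a marginal with tag $(j,s)$. Its \emph{value} is $f(\sigma_j,s)$. The simulator's \emph{guess} is this value if $j$ is open, and $\min\{\lcp(\sigma_j,s),t\}\bmod2$ otherwise. To \emph{test} the tag when $j$ is closed, the simulator asks whether $\sigma_j$ and $s$ agree in digit $t+1$. If so, the test \emph{succeeds} and $j$ becomes open. Otherwise it \emph{fails}. Testing an open index does nothing and is not counted. We use two facts.
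\begin{itemize}
\item[(F1)] If a guess is wrong, then $j$ is closed and $\lcp(\sigma_j,s)\ge t+1$. In particular, a test would succeed.
\item[(F2)] After a tag is tested, its guess is right forever. Indeed, either $j$ is open or $\lcp(\sigma_j,s)\le t$.
\end{itemize}

\paragraph{The Simulation}
Call a selection \emph{light} if its draws have $a\le1$, and \emph{heavy} otherwise. The selections in a round are specified together, so we may answer the light ones first.

\emph{Measurement of $S$.} With probability $\bar a$, test the tag of $S$. Then run the measurement on $M_S^v$, where $v$ is the current guess.

\emph{Draw from a light selection.} Let $\pi$ be the distribution of the draw, over the remaining candidates, when every table $D_S$ is replaced by $M_S^v$ with $v$ the current guess. With probability $a$, sample a candidate from $\pi$ and test the tag of its marginal. In either case, reply with an independent sample from this same $\pi$.

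We call the random tests in these two cases \emph{audits}.

\emph{The heavy selections of a round.} For each selection, draw independent standard Gumbel variables $G_c$. List the pairs $(c,v)$, with $v\in\{0,1\}$, in decreasing order of
\[
\sqrt{2\rho_0}\,n\,u_c(M_{S_c}^v)+G_c,
\]
breaking ties in a fixed way. Call $(c,v)$ \emph{true} if $v$ is the value of $S_c$. Suppose the selection has $K$ draws. To \emph{scan} its list, go through the pairs in order. Whenever $v$ is the current guess for $S_c$, test the tag of $S_c$, and accept the pair if $v$ is still the guess. Stop after $K$ acceptances or at the end of the list.

The simulator scans every list, increases its level, and scans every list again. It replies with the candidates accepted in the second scans.

By (F2), a scan accepts only true pairs. A failed test is always followed by an acceptance, so the two scans of a list have at most $2K$ failed tests.

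We claim that the second scan accepts exactly the first $K$ true pairs. Let $(c,v)$ be one of them. The first scan reached it, because that scan accepted only true pairs. If the guess was right at that time, the tag was tested and the guess stays right. If the guess was wrong, then by (F1) it was $t\bmod2$ and the common prefix has length at least $t+1$. In that case $v=(t+1)\bmod2$, which is the guess throughout level $t+1$, whether or not the index is open. Either way, the second scan accepts $(c,v)$. This proves the claim.

By Lemma~\ref{lem:gumbel}, given $\sigma$ and the past, the heavy selections are therefore answered exactly as they would be on the tables $M_S^{f(\sigma_j,s)}$.

\emph{Final step.} Once $\hat\sigma$ is produced, test $(j,\hat\sigma_j)$ for every closed $j$.

Let $F=\lceil12B\rceil$. Let $\mathcal E$ be the event that every index ends up open and at most $F$ tests fail.

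\paragraph{The Event Is Unlikely in the Simulation}
Let $\sQ$ be the law of the whole simulation, including its coins, when $\sigma$ is uniform on $\Lambda^J$. Fix all the coins of the mechanism and the simulator. On $\mathcal E$, the string of test outcomes has exactly $J$ successes and at most $F$ failures, and it ends in a success. There are $\binom{F+J}J$ such strings.

Fix one of them. Run the simulator with its test outcomes taken from this string, while answering its reads truthfully. Each declared success concerns a digit that has not yet been read. That digit is uniform given the run so far, so the declaration is correct with conditional probability at most $1/b$. Hence the string is the true string of outcomes with probability at most $b^{-J}$. Since $F+J\le14B$,
\begin{equation}\label{eq:Q}
\sQ(\mathcal E)\le\binom{F+J}Jb^{-J}\le(14e/b_0)^J.
\end{equation}

\paragraph{The Event Is Likely in the Real Execution}
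Define a second law $\sP$ on the same variables. Draw $\sigma$ uniformly from $\Sigma$, and draw every reply from its real distribution on $D^\sigma$. Draw all other variables from the same conditional distributions as under $\sQ$. For the heavy selections of a round, this means that we first draw the replies, and then draw the Gumbel variables from their $\sQ$-distribution given $\sigma$, the past and those replies. This is well defined because every list of $K$ distinct candidates has positive probability.

Under $\sP$ the mechanism sees a real execution, so $\hat\sigma=\sigma$ with probability at least $2/3$. When that happens, the final step opens all remaining indices without a failure. By \eqref{eq:load}, the expected number of earlier failures is at most $2B$. Markov's inequality gives
\begin{equation}\label{eq:P}
\sP(\mathcal E)\ge\tfrac23-\tfrac16=\tfrac12.
\end{equation}

\paragraph{Comparing the Two Laws}
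We bound $\KL(\sP\|\sQ)$ by the chain rule. The choice of $\sigma$ contributes at most $kJ$. All other contributions come from replies.

For a measurement, Lemma~\ref{lem:group} bounds the contribution by $\nu$ if the guess is right after the audit. If it is wrong, the bound is $\rho_0n^2(\tau+\gamma)^2\le2\nu+2a$. A wrong guess escapes the audit with probability $1-\bar a$, and $a(1-\bar a)\le\bar a$. By (F1), the expected contribution given the past is at most
\[
2\nu+2\Pr[\text{the audit opens an index}].
\]

For a light draw, the real distribution is $\pi'(c)\propto\pi(c)e^{\delta_c}$, where
\[
|\delta_c|\le\sqrt{2\nu}+\sqrt{2a}\,\ind[\text{the guess for $S_c$ is wrong}]<3.
\]
Bounding KL divergence by $\chi^2$ divergence gives
\[
\KL(\pi'\|\pi)\le\frac{\operatorname{Var}_\pi(e^\delta)}{(\E_\pi e^\delta)^2}
\le e^{12}\,\E_\pi\delta^2
\le4e^{12}\big(\nu+a\,\pi(\text{wrong guess})\big).
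\]
By (F1), $a\,\pi(\text{wrong guess})$ is at most the probability that the audit opens an index.

For a heavy draw, the real and simulated log-weights differ by at most $\sqrt{2\nu}$. Writing $\pi'\propto\pi e^\delta$ again, Hoeffding's lemma gives
\[
\KL(\pi'\|\pi)=\E_{\pi'}\delta+\ln\E_{\pi'}e^{-\delta}\le(2\sqrt{2\nu})^2/8=\nu.
\]

At most $J$ indices are ever opened, and $\sum\nu\le J$. Therefore $\KL(\sP\|\sQ)\le(k+8e^{12})J$. On the other hand, data processing with \eqref{eq:Q} and \eqref{eq:P} gives
\[
\KL(\sP\|\sQ)\ge\sP(\mathcal E)\ln\frac1{\sQ(\mathcal E)}-\ln2\ge\frac J2\ln\frac{b_0}{14e}-\ln2.
\]
These bounds contradict each other when $b_0$ is large enough.\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Take $I_0=\emptyset$, so that leaves are paths and $J=w$. Let $I_1,\dots,I_L$ be consecutive intervals of nearly equal length. Then $b\ge\frac12w^{(k-1)/L}\ge b_0$ and $Jb=\Omega(G)$.

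Let $\Sigma$ be the set of secrets for which, in every block $i$, the map $j\mapsto\sigma_j^i$ is a bijection onto $\{0,1\}^\ell$. Its density is $(w!/w^w)^{k-1}\ge e^{-kJ}$. Fix $\sigma\in\Sigma$. The \emph{owner} of the feature $x_{i,v}$ is the unique $j$ with $\sigma_j^i=v$.

\paragraph{Testing Equality with a Sum}
Let $Z=2^{\lceil\sqrt\ell\rceil}$, and choose a prime $p\in(kZ,2kZ]$. For a nonempty set $Y$ of size at most $w$, put $\zeta=\lceil\log_Z|Y|\rceil+3$. For large $d$ we have $\zeta\le Z$. The vectors in $\{0,\dots,Z-1\}^\zeta$ have at most $\zeta Z^2$ different squared norms, so some sphere contains at least $Z^{\zeta-3}\ge|Y|$ of them. Let $\phi$ map $Y$ injectively to these vectors. For $0\le g\le k-1$ and $a_0,\dots,a_g\in Y$,
\begin{equation}\label{eq:beh}
\phi(a_1)+\dots+\phi(a_g)=g\,\phi(a_0)\text{ in }\F_p^\zeta
\quad\Longleftrightarrow\quad a_i=a_0\text{ for all }i\le g.
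\end{equation}
This holds because no coordinate wraps around modulo $p$, and an average of points on a sphere lies on the sphere only if the points coincide. Moreover, $p^\zeta\le(2k)^\zeta Z^4|Y|=|Y|\,2^{O(\sqrt{\ln d})}$.

Fix $t\in[L]$. The positions $I_1\cup\dots\cup I_t$ consist of $g\le k-2$ whole blocks and a nonempty initial segment of block $g+1$. Split $\sigma_j^{g+1}$ into this segment, the \emph{head} of $j$, and the possibly empty remainder, the \emph{tail} of $j$. Together they determine $j$. Let $j_i$ be the owner of $x_{i,s^i}$. Then $\lcp(\sigma_j,s)\ge t$ if and only if $j_1,\dots,j_{g+1}$ have the same head as $j$ and $j_1,\dots,j_g$ have the same tail as $j$.

Encode the heads and the tails separately as above, and write $\phi_1(j)$ and $\phi_2(j)$ for the two encodings belonging to $j$. With $j'$ denoting the owner of $x_{i,v}$, define
\[
h_0^t(j)=-\big((g+1)\phi_1(j),\ g\,\phi_2(j)\big),\qquad
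h_i^t(v)=\big(\ind[i\le g+1]\phi_1(j'),\ \ind[i\le g]\phi_2(j')\big).
\]
By \eqref{eq:beh},
\begin{equation}\label{eq:hash}
h_0^t(j)+\sum_{i=1}^{k-1}h_i^t(s^i)=0\quad\Longleftrightarrow\quad\lcp(\sigma_j,s)\ge t.
\end{equation}
The number of heads times the number of tails is $w$. After padding with zeros, all these maps take values in a single vector space $U$ over $\F_p$, independent of $t$ and $\sigma$, with $|U|\le w\,2^{O(\sqrt{\ln d})}$.

\paragraph{From Sums to Binary Features}
For $a\in\F_p$ let $\psi(a)=\operatorname{sign}\cos(2\pi a/p)$, which is $\pm1$ because $p$ is odd. Let $\Psi(z)$ be the mean of $\psi(a_0)\cdots\psi(a_{k-1})$ over tuples with sum $z$, and let $\bar\Psi$ be the mean of $\Psi$. The first Fourier coefficient of $\psi$ is
\[
\E_a|\cos(2\pi a/p)|\ge\E_a\cos^2(2\pi a/p)=1/2.
\]
Since $\Psi$ is the $k$-fold convolution of $\psi$, the first Fourier coefficient of $\Psi-\bar\Psi$ is at least $2^{-k}$. So we can fix a $z^*$ with $|\Psi(z^*)-\bar\Psi|\ge2^{-k}$.

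Create one record for every choice of a level $t\in[L]$, a vector $u\in U$, shifts $a_0,\dots,a_{k-1}\in\F_p$ with sum $z^*$, and signs $\xi_0,\dots,\xi_{k-1}$ with product $(-1)^{t+1}$. Its features are
\[
y_j=\xi_0\,\psi\big(\langle u,h_0^t(j)\rangle+a_0\big),\qquad
x_{i,v}=\xi_i\,\psi\big(\langle u,h_i^t(v)\rangle+a_i\big).
\]
The number of records is $N_0=L|U|(2p)^{k-1}\le d\,2^{C\sqrt{\ln d}}$.

Consider the marginal $S(j,s)$. Because of the signs, the product of any nonempty proper subset of its features has mean zero. Now fix $t$. By \eqref{eq:hash}, the $k$ arguments of $\psi$ are uniform among tuples with sum $z^*$ if $\lcp(\sigma_j,s)\ge t$. Otherwise they are uniform on $\F_p^k$. By \eqref{eq:f}, the product of all $k$ features has mean
\[
\frac{\bar\Psi}L\sum_{t=1}^L(-1)^{t+1}+\frac{\Psi(z^*)-\bar\Psi}L\,f(\sigma_j,s).
\]
The table thus depends only on $f(\sigma_j,s)$, and its two possible values differ by at least $2^{-2k}/L$ in every cell.

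\paragraph{Completing the Proof}
For $n\ge N_0$, take $\lfloor n/N_0\rfloor$ copies of these records and pad with all-ones records. The copies make up at least half of the dataset. This is a path family with $\tau=0$ and $\gamma=1$, and it is $\alpha$-separated when $\alpha\le2^{-2k-3}/L$. Part 1 follows from Theorem~\ref{thm:paths}.

For part 2, suppose first that $\sqrt{G/\rho}$ exceeds $d\,2^{C\sqrt{\ln d}}$ by a large enough constant factor. Then part 1 gives $n_T=\Omega(\sqrt{G/\rho})$. Otherwise $\sqrt{G/\rho}\le d\,2^{O(\sqrt{\ln d})}$. In that case apply Theorem~\ref{thm:alpha} at error $c/L\ge\alpha$. Both terms in its minimum are at least $2^{-O(\sqrt{\ln d})}\sqrt{G/\rho}$.\qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
We use the distributions of Section~\ref{sec:hide} with $I_0=\emptyset$. Then $R=1$, $J=w$, $\gamma=1/L$, and $y_j=(-1)^{t+1}\chi_{\sigma_j}$ under $\mu_t^\sigma$. For a large constant $C_1$, let $I_1$ contain
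\[
\ell_1=\max\{\lceil2\ell/k+\log_2C_1\rceil,\ \lfloor\ell/L\rfloor\}
\]
positions from each block. Divide the remaining positions as evenly as possible among $I_2,\dots,I_L$. Then $b=\Omega(d^{(k-1)\kappa})$. Since $\kappa\ge1/(3L)$ and $L\le c\ln d$, we have $b\ge b_0$.

Put $N=2^{\ell_1}\ge C_1w^{2/k}$. View the first digit of $\sigma_j$ as picking one \emph{vertex} from each of $k-1$ disjoint classes of size $N$. Call a set $A$ of $g$ labels, with $2\le g\le k$, \emph{bad} if its members pick at most $k-g$ vertices an odd number of times. Let $\Sigma$ be the set of secrets with no bad set.

\paragraph{There Are Many Such Secrets}
Let $\sigma$ be uniform. A bad set makes $g(k-1)$ picks and uses at most $(g(k-1)+k-g)/2$ distinct vertices. So at least $k(g-1)/2$ of its picks repeat an earlier one. Given the earlier picks, each pick is a repeat with probability at most $k/N$. For large $C_1$, it follows that
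\[
\Pr[A\text{ is bad}]\le2^{k^2}(k/N)^{k(g-1)/2}\le\frac{x_A}2,\qquad\text{where }x_A=\frac{w^{1-g}}{2k^2}.
\]
This event is mutually independent of the events for sets disjoint from $A$. The sum of $x_{A'}$ over the sets containing a given label is at most $1/(2k)$. Hence
\[
\Pr[A\text{ is bad}]\le x_A\prod_{A'\cap A\ne\emptyset}(1-x_{A'}).
\]
Under this condition, the Lov\'asz local lemma \cite[Lemma 5.1.1]{AS} says that no set is bad with probability at least $\prod_A(1-x_A)$. This product is at least $\exp(-2\sum_Ax_A)\ge e^{-J}$.

\paragraph{The Other Marginals Reveal Nothing}
Fix $\sigma\in\Sigma$ and $t\in[L]$. Consider a product of at most $k$ distinct features, of which $g$ are labels. Under $\mu_t^\sigma$ it is, up to sign, a product of variables $z_{i,a}$. Its mean is zero unless each variable occurs an even number of times.
\begin{itemize}
\item If $g=0$, the mean does not depend on $\sigma$.
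\item If $g=1$, the label contributes one variable for each $i\in[k-1]$. The mean is zero unless the features form a marginal in $\Wp$.
\item If $g\ge2$, assign each $z_{i,a}$ to the vertex obtained by restricting $a$ to $I_1$. The labels contribute an odd number of variables at more than $k-g$ vertices. The other features contribute at most $k-g$ variables in total, so the mean is zero.
\end{itemize}
These means determine the distribution of every marginal. So the marginals outside $\Wp$ do not depend on $\sigma\in\Sigma$, and Lemma~\ref{lem:sample} proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
As in \cite{BLR08}, sampling $n'$ records from $D$ and applying Hoeffding's inequality shows that some $g^*\in\cN$ has $\|g^*-q(D)\|_\infty\le\eta$. Fix such a $g^*$, and note that $|\cN|\le e^H$. Except with probability $\beta/2$, all $KL$ Gaussian noise variables have magnitude at most $\eta$. We condition on this event.

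Let $N_t=m\lambda^{-t}$. Then $N_t\ge1$ for $t\le T$, and $N_T\le\lambda H$. We show that at the start of phase $t$, with $r=7t\eta$,
\begin{equation}\label{eq:inv}
\big|\{i:|g_i^*-h_i|>r-3\eta\}\big|\le N_t.
\end{equation}
This is trivial for $t=0$. Each phase will add at most $\beta/(2L)$ to the failure probability.

Assume \eqref{eq:inv}, and rescale the sampling weights so that the score $r-\eta$ has weight $1$. An index outside the set in \eqref{eq:inv} has $|q_i(D)-h_i|\le r-2\eta$, and so has weight $1/m$. The total weight is thus at most $N_t+1\le2N_t$. An index in $A(g^*)=\{i:|g_i^*-h_i|\ge r\}$ has weight $1$. Each draw therefore picks it with probability at least $1/(2N_t)$.

\paragraph{Phases Before the Last}
Each draw hits a fixed subset of $A(g^*)$ of size more than $N_{t+1}/2$ with probability at least $1/(4\lambda)$. So, except with probability $e^He^{-K/(4\lambda)}\le\beta/(2L)$, the draws hit every set $A(g^*)\cap\Delta(g^*,g')$ of that size, for $g'\in\cN$.

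We have $g^*\in V$, and two members of $V$ differ by at most $4\eta$ at every drawn index. It follows that
\[
\max_{g'\in V}|A(g^*)\cap\Delta(g^*,g')|\le N_{t+1}/2.
\]
The chosen $g$ does at least as well on this objective. Hence the set $(A(g)\cup A(g^*))\cap\Delta(g,g^*)$ has at most $N_{t+1}$ elements. Consider an index $i$ outside this set.
\begin{itemize}
\item If $i\in A(g)$, the new $h_i$ equals $g_i$, which is within $4\eta$ of $g_i^*$.
\item If $i\in A(g^*)\setminus A(g)$, then $h_i$ is unchanged and $|h_i-g_i^*|\le|h_i-g_i|+4\eta<r+4\eta$.
\item Otherwise $h_i$ is unchanged and $|h_i-g_i^*|<r$.
\end{itemize}
Since $r+4\eta=7(t+1)\eta-3\eta$, this proves \eqref{eq:inv} for phase $t+1$.

\paragraph{The Last Phase}
Every index in $A(g^*)$ is drawn, except with probability $me^{-K/(2N_T)}\le\beta/(2L)$. After the update, the drawn indices have error at most $\eta$ and the others have error at most $(7T+1)\eta$. In particular $\|h-g^*\|_\infty\le(7T+2)\eta$, so the output is at least this close to $h$. Its max error is at most $(14T+3)\eta\le\alpha$.

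\paragraph{Privacy Cost}
Clipping preserves sensitivity $1/n$. Each draw costs $\ln^2m/(2n^2\eta^2)$, and each measurement costs $\ln(4KL/\beta)/(n^2\eta^2)$. The total is at most $\rho$ when
\[
n\ge\frac1\eta\sqrt{\frac{KL\,(\ln^2m+\ln(4KL/\beta))}\rho}.
\]
Finally, $K=\tilde O(\lambda dL^2/\alpha^2)$, and $H\ge d/\alpha^2$ gives $\lambda\le\max\{1,\alpha^2m/d\}^{1/L}$. Substituting these bounds proves the theorem.\qed

\end{document}
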